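\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\begin{document}

\title{Microcanonical States of the Ginibre Ensemble and a Three-Quarters Law for the Subsystem Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single eigenstate of a chaotic Hermitian Hamiltonian looks thermal on a small subsystem, but a single biorthogonal eigenstate of a Ginibre matrix does not. We ask how many eigenstates must be mixed to recover thermal behavior. For the complex Ginibre ensemble, we take the equal mixture of the $k$ eigenstates in a smooth mesoscopic window in the bulk. We prove that a subsystem of dimension $N_A$ has entropy $\min\{\log N_A,\frac34\log k\}$ plus an explicit bounded term, up to an error that vanishes in probability. This holds for $k\gg(\log N_A)^{4/3}$ and $N_A\ll N_B\sqrt{k}$, where $N_B$ is the dimension of the complement. Thermal behavior sets in at $k\asymp N_A^{4/3}$ through a third-order transition. The exponent comes from a law of large numbers for the spectral projector, whose squared Hilbert--Schmidt norm is proportional to the perimeter of the window.
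\end{abstract}

\maketitle

\textit{Introduction.}---In a chaotic Hermitian system, one eigenstate can stand in for the microcanonical ensemble. The simplest instance is Page's result that a random vector in $\mathcal H_A\otimes\mathcal H_B$ is almost maximally mixed on $A$ when $N_A\ll N_B$ \cite{Page}.

Cipolloni and Kudler-Flam found that this fails without Hermiticity \cite{CK1}. They considered a Ginibre Hamiltonian with eigenvalues $\lambda_i$ and eigenvectors normalized by $\langle L_i|R_j\rangle=\delta_{ij}$, and reduced the biorthogonal state $|R_i\rangle\langle L_i|$ \cite{Brody} to $A$. Their calculation, supported by numerics, indicates that the entropy \cite{Tu}
\begin{equation}
S(\rho_A)=-\sum_{x\in\operatorname{Spec}\rho_A}x\log|x|
\end{equation}
stays of order one as $N_A$ grows, with fluctuations of the same order. They later showed that expectation values in single eigenstates are not thermal either \cite{CK2}. Other entropies of single eigenstates are compared in \cite{CMX}.

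On the other hand, the average of all $N=N_AN_B$ eigenstates is exactly the infinite-temperature state $1/N$. \emph{How many eigenstates does it take?} The natural state with which to answer this is the microcanonical state of a window $D$ of complex energies,
\begin{equation}
\rho_A=\frac1k\Tr_BP_D,\qquad P_D=\sum_{\lambda_i\in D}|R_i\rangle\langle L_i|,
\end{equation}
where $k$ is the number of eigenvalues in $D$. If the eigenstates fluctuated independently, the answer would be $k\asymp N_A^2$. In this Letter, we prove that for smooth mesoscopic windows in the bulk it is $k\asymp N_A^{4/3}$, and we find the entropy on both sides of the threshold.

The relevant correlations are those of the overlaps $\cO_{ij}=\langle L_i|L_j\rangle\langle R_j|R_i\rangle$ introduced by Chalker and Mehlig \cite{CM}. The law of $\cO_{ii}$ is known \cite{BD,Fyo}, as are the low moments of $\cO_{ij}$ \cite{BD}, and these results are our starting point. Further work treats correlations of finitely many eigenvectors \cite{CR}, other symmetry classes \cite{CXR}, and parametric level motion \cite{FL}. Sums $\sum_if(\lambda_i)|R_i\rangle\langle L_i|$ are studied in \cite{EJ} for $f$ analytic around the whole spectrum, which excludes windows. We are not aware of earlier results on the typical size of $P_D$ for growing $k$, or on its partial trace. We first determine the size of $P_D$, then the spectrum of $\rho_A$, and then its entropy. Complete proofs are in the Supplemental Materials.

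\textit{Structure of the Spectral Projector.}---Let $H$ be an $N\times N$ matrix of independent centered complex Gaussians of variance $1/N$. Fix $\kappa>0$ and a domain $\Omega$ bounded by a $C^2$ Jordan curve. Our windows are
\begin{equation}\label{window}
D=z_0+\ell\,\Omega\subset\{|z|\le1-\kappa\},\qquad N^{-1/2}\ll\ell\le1,
\end{equation}
where $z_0$ and $\ell$ may depend on $N$. All limits are $N\to\infty$, and $x\ll y$ means $x/y\to0$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm, and we assume $N_A\ge2$. With $\bar k=N|D|/\pi$, one has $k/\bar k\to1$ in probability.

For an idempotent $P$ of rank $k$, set
\begin{equation}\label{RP}
R(P)=\frac{\|P\|_2}{k\sqrt N}.
\end{equation}
Unitary conjugation acts irreducibly on traceless matrices. Averaging $\rho_A=k^{-1}\Tr_B(UPU^\dagger)$ over a Haar unitary $U$ therefore gives, by Schur's lemma,
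\begin{align}
\E_U\Big\|\rho_A-\frac1{N_A}\Big\|_2^2&=\frac{N_B(N_A^2-1)}{N^2-1}\Big(\frac{\|P\|_2^2}{k^2}-\frac1N\Big)\nonumber\\
&\le N_AR(P)^2.\label{second}
\end{align}
We thus need $\|P_D\|_2^2=\sum_{\lambda_i,\lambda_j\in D}\cO_{ij}$. The diagonal terms alone contribute an amount of order $Nk$. However, the sum rule $\sum_j\cO_{ij}=1$ shows that
\begin{equation}
\|P_D\|_2^2=k-\sum_{\lambda_i\in D,\ \lambda_j\notin D}\cO_{ij}.
\end{equation}
The mean of $\cO_{ij}$ decays like $|\lambda_i-\lambda_j|^{-4}$ \cite{CM,BD}, so on average only pairs straddling $\partial D$ should matter. This does not settle the typical size, since $\cO_{ii}$ has infinite variance and distant $\cO_{ij}$ are far larger than their mean. Our first result is that the sum nevertheless self-averages.

\begin{theorem}\label{T1}
For the windows \eqref{window}, let
\begin{equation}
\Pi_D=\Big(\frac N\pi\Big)^{3/2}\oint_{\partial D}(1-|z|^2)\,|dz|.
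\end{equation}
Then $\E\big|\,\|P_D\|_2^2/\Pi_D-1\big|\to0$. Moreover, for any integers $p\ll\bar k^{1/2}$, the $p$ largest squared singular values of $P_D$ sum to $o_P(\Pi_D)$.
\end{theorem}

Perimeter laws are familiar for the variance of the number of eigenvalues in $D$ (see \cite{ADM} and references therein). Theorem~\ref{T1} concerns eigenvectors, and it holds for a single typical realization.

For a mesoscopic window, meaning $\ell\to0$, it gives $R(P_D)/R_D\to1$ in probability, where
\begin{equation}\label{RD}
R_D^2=\frac{2q\,(1-|z_0|^2)}{\sqrt\pi}\,\bar k^{-3/2},\qquad q=\frac{|\partial\Omega|}{\sqrt{4\pi|\Omega|}}.
\end{equation}
The shape of the window enters only through its isoperimetric ratio $q\ge1$.

\textit{Entanglement Spectrum.}---From here on we assume
\begin{equation}\label{regime}
\ell\to0,\qquad N_A\ll N_B\,\bar k^{1/2}.
\end{equation}
The second condition allows every $N_A\le N_B$, including the equal bipartition.

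\begin{theorem}\label{T2}
Assume \eqref{window}, \eqref{regime} and $N_A\to\infty$. The empirical eigenvalue distribution of $(\rho_A-N_A^{-1})/R_D$ converges weakly, in probability, to the uniform law $\nu$ on the unit disk. Furthermore,
\begin{equation}\label{tracenorm}
\big\|\rho_A-N_A^{-1}\big\|_1=\Big(\frac8{3\pi}+o_P(1)\Big)N_AR_D.
\end{equation}
\end{theorem}

For a single eigenstate the radius of the disk is random, which produces the heavy tail found in \cite{CK1}. Here it is deterministic. By \eqref{tracenorm}, the subsystem is thermal in trace norm if and only if $N_AR_D\to0$, that is, $\bar k\gg k_*$ with
\begin{equation}
k_*=\Big(\frac{2q\,(1-|z_0|^2)}{\sqrt\pi}\Big)^{2/3}N_A^{4/3}.
\end{equation}
The threshold therefore does not depend on how one defines the entropy of a non-Hermitian state.

\textit{Page Curve.}---Let $f(z)=z\log|z|$ and $a=(N_AR)^{-1}$. If the eigenvalues of $\rho_A$ are $R(a+\mu_j)$, then $\Tr\rho_A=1$ gives
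\begin{equation}\label{Sf}
S(\rho_A)=-\log R-\frac1{aN_A}\sum_jf(a+\mu_j).
\end{equation}
Expanding the logarithm shows that the mean of $f(a+w)$ on the circle $|w|=r$ is $a\log\max\{a,r\}+\frac r2\min\{a/r,r/a\}$. Hence
\begin{equation}\label{diskint}
\frac1a\int f(a+w)\,d\nu(w)=\log_+a+\frac14\min\{a^2,a^{-2}\}.
\end{equation}
The circular law does not justify substituting \eqref{diskint} into \eqref{Sf}. When $a$ is small, the terms in \eqref{Sf} almost cancel, and their average is needed to accuracy $o(a)$. We reach this accuracy by a sharp estimate on $\log|\det(\rho_A-z)|$.

\begin{theorem}\label{T3}
Assume \eqref{window}, \eqref{regime} and $\bar k\gg(\log N_A)^{4/3}$. Then, up to a complex error $o_P(1)$,
\begin{equation}\label{page}
S(\rho_A)=\begin{cases}\log N_A-\frac14(N_AR_D)^2,&N_AR_D\le1,\\[3pt]
-\log R_D-\frac14(N_AR_D)^{-2},&N_AR_D\ge1.\end{cases}
\end{equation}
\end{theorem}

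The entropy is thus self-averaging and asymptotically real. It follows the volume law until $N_A\asymp\bar k^{3/4}$ and then levels off at
\begin{equation}
-\log R_D=\frac34\log\bar k-\frac12\log\frac{2q\,(1-|z_0|^2)}{\sqrt\pi}.
\end{equation}
The whole system has entropy exactly $\log k$, so to leading order a subsystem on the plateau carries three quarters of it. Among windows of given area and position, the disk has the highest plateau.

The two branches of \eqref{page} meet at $\bar k=k_*$, where the disk of eigenvalues touches the origin. As a function of $t=\log(N_AR_D)$, the deficit $\log N_A-S$ is $\frac14e^{2t}$ for $t\le0$ and $t+\frac14e^{-2t}$ for $t\ge0$. Its first two derivatives are continuous, and the third jumps from $2$ to $-2$. The transition is of third order.

\textit{Universality.}---Beyond Theorem~\ref{T1}, the only property of $H$ that we need is its unitary invariance. The function \eqref{page} therefore applies to a wider class of projectors.

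\begin{theorem}\label{T4}
Let $P$ be a deterministic idempotent of rank $k$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $\rho_A=k^{-1}\Tr_B(UPU^\dagger)$ with $U$ Haar distributed. Suppose that $k\ll N$, that $k\ll\|P\|_2^2$, and that $\sum_{j\le p}\sigma_j^2\ll\|P\|_2^2$ for some positive integers $p\gg N_A/N_B$. Put $R=R(P)$.

(a) If $N_A\to\infty$, the conclusions of Theorem~\ref{T2} hold with $R$ in place of $R_D$.

(b) If $R\,(\log N_A+\sqrt{kN_A/N_B})\to0$, then \eqref{page} holds up to $o_P(1)$ with $R$ in place of $R_D$.
\end{theorem}

To deduce Theorems~\ref{T2} and \ref{T3}, condition on the unitary equivalence class of $P_D$ and choose $\max\{1,N_A/N_B\}\ll p\ll\bar k^{1/2}$. By Theorem~\ref{T1} and \eqref{RD}, the hypotheses of Theorem~\ref{T4} hold in probability, hence almost surely along a further subsequence of any subsequence. Finally, $R(P_D)$ may be replaced by $R_D$, because their ratio tends to one and \eqref{page} is Lipschitz in $\log R_D$.

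Theorem~\ref{T4} also confirms that the exponent $3/4$ is due to the eigenvalues being neighbors.

\begin{corollary}\label{C}
Mix $k$ eigenstates of $H$ chosen uniformly at random, where $(\log N)^2\ll k\ll\sqrt{N/\log N}$, and let $N_A\ll N_B$. Then $S(\rho_A)=\min\{\log N_A,\frac12\log k\}+O_P(1)$.
\end{corollary}

\textit{Discussion.}---The fluctuations that keep individual Ginibre eigenstates from being thermal cancel in the interior of an energy window. What survives comes from a layer of roughly $\sqrt k$ eigenvalues along its boundary. This gives $R_D\asymp k^{1/4}/k$, and with it the plateau $\frac34\log k$ and the threshold $N_A^{4/3}$. In particular, half of the system is thermal once $k\gg N^{2/3}$, which can be a vanishing fraction of the spectrum.

Several questions remain. We have not treated $N_A\gtrsim N_B\sqrt k$, where the curve must leave the plateau in order to reach $\log k$ at $N_B=1$. Windows at the spectral edge, where the weight $1-|z|^2$ vanishes, may have other exponents. The sum rule behind the cancellation holds for every diagonalizable matrix, so we expect the exponent $3/4$ for non-Gaussian entries as well, but we have not proved this. It would also be interesting to test it in the non-Hermitian Sachdev--Ye--Kitaev model.

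\begin{thebibliography}{99}
\bibitem{Page} D. N. Page, Phys. Rev. Lett. \textbf{71}, 1291 (1993).
\bibitem{CK1} G. Cipolloni and J. Kudler-Flam, Phys. Rev. Lett. \textbf{130}, 010401 (2023), arXiv:2206.12438.
\bibitem{Brody} D. C. Brody, J. Phys. A \textbf{47}, 035305 (2014).
\bibitem{Tu} Y.-T. Tu, Y.-C. Tzeng, and P.-Y. Chang, SciPost Phys. \textbf{12}, 194 (2022).
\bibitem{CK2} G. Cipolloni and J. Kudler-Flam, arXiv:2303.03448.
\bibitem{CMX} Z. Chen, R. Meyer, and Z.-Y. Xian, arXiv:2508.09261.
\bibitem{CM} J. T. Chalker and B. Mehlig, Phys. Rev. Lett. \textbf{81}, 3367 (1998); B. Mehlig and J. T. Chalker, J. Math. Phys. \textbf{41}, 3233 (2000).
\bibitem{BD} P. Bourgade and G. Dubach, Probab. Theory Relat. Fields \textbf{177}, 397 (2020), arXiv:1801.01219.
\bibitem{Fyo} Y. V. Fyodorov, Commun. Math. Phys. \textbf{363}, 579 (2018).
\bibitem{CR} N. Crawford and R. Rosenthal, arXiv:1805.08993.
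\bibitem{CXR} Z. Chen, Z. Xiao, and S. Ryu, arXiv:2609.22079.
\bibitem{FL} Y. V. Fyodorov and B. Lacroix-A-Chez-Toine, arXiv:2606.20824.
\bibitem{EJ} L. Erd\H{o}s and H. C. Ji, arXiv:2112.11382.
\bibitem{ADM} G. Akemann, M. Duits, and L. D. Molag, arXiv:2412.15854.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, and B. Vir\'ag, \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes} (AMS, 2009).
\bibitem{HLW} P. Hayden, D. W. Leung, and A. Winter, Commun. Math. Phys. \textbf{265}, 95 (2006).
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups} (Cambridge, 2019).
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge, 2018).
\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko, Commun. Math. Phys. \textbf{273}, 561 (2007).
\bibitem{Burda} Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski, and P. Warcho\l, Phys. Rev. Lett. \textbf{113}, 104102 (2014).
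\bibitem{Hall} B. C. Hall, \emph{PDE methods in random matrix theory}, arXiv:1910.09274.
\bibitem{BCG} C. Bordenave, D. Chafa\"i, and D. Garc\'ia-Zelada, Probab. Theory Relat. Fields \textbf{182}, 1163 (2022).
\end{thebibliography}

\pagebreak
\widetext
\begin{center}\textbf{\large Supplemental Materials}\end{center}

\section{Estimates on Overlaps}

In this section and the next we multiply $H$ and $D$ by $\sqrt N$. The entries then have variance one, and $P_D$ is unchanged. We write $\E_z$ and $\E_{z,w}$ for expectation given $\lambda_1=z$ and given $(\lambda_1,\lambda_2)=(z,w)$. The unit right and left eigenvectors are $r_i$ and $l_i$. We use the following known facts \cite{HKPV,CM,BD}.

(F1) The eigenvalues form a determinantal process with kernel $\mathcal K(z,w)=\pi^{-1}e^{-(|z|^2+|w|^2)/2}\sum_{j<N}(z\bar w)^j/j!$. Its correlation functions obey $\varrho_p\le\varrho_1^{\otimes p}\le\pi^{-p}$. So the number of eigenvalues in a set of bounded area has bounded moments of every order. For $\psi\ge0$,
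\begin{equation}\label{det}
\E\prod_i(1+\psi(\lambda_i))\le\exp\int\psi\varrho_1,\qquad \operatorname{Var}\sum_i\psi(\lambda_i)\le\int\psi^2\varrho_1.
\end{equation}
For $|z|,|w|\le(1-\kappa/2)\sqrt N$, a Poisson tail bound gives $|\mathcal K(z,w)|=\pi^{-1}e^{-|z-w|^2/2}+O(e^{-cN})$. In particular $k/\bar k\to1$ in probability. Under $\E_z$ or $\E_{z,w}$ the remaining eigenvalues are determinantal, with the reproducing kernel of the polynomials of degree less than $N$ that vanish at the given points. They satisfy \eqref{det} with a density that has mass at most $N$ and is at most $\pi^{-1}(1-e^{-|\lambda-z|^2})$.

(F2) Condition on the spectrum and list it in any order. Then $H$ is unitarily equivalent to an upper triangular matrix $T$ with this diagonal and with independent standard complex Gaussians above it.

(F3) Conditionally on the spectrum, with independent standard complex Gaussians $\xi,\xi_j$,
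\begin{equation}\label{laws}
\cO_{11}\overset d=\prod_{j\ge2}\Big(1+\frac{|\xi_j|^2}{|\lambda_1-\lambda_j|^2}\Big),\qquad
|\langle r_1|r_2\rangle|^2\overset d=|\langle l_1|l_2\rangle|^2\overset d=\frac{|\xi|^2}{|\xi|^2+|\lambda_1-\lambda_2|^2},
\end{equation}
\begin{equation}\label{twores}
1+\E\big[\Tr (z-H)^{-1}(\bar w-H^\dagger)^{-1}\,\big|\,\lambda\big]=\prod_j(1+\phi(\lambda_j)),\qquad \phi(\lambda)=\frac1{(z-\lambda)(\bar w-\bar\lambda)}.
\end{equation}
The first identity is \cite[Theorem 2.2]{BD}. The second is (F2) for the leading $2\times2$ block, applied to $H$ and to its transpose. The third follows from (F2) by adding one column at a time.

(F4) Uniformly for $|z|\le(1-\kappa/2)\sqrt N$ and $|z-w|$ in a compact subset of $(0,\infty)$, \cite[Theorem 1.3]{BD} gives
\begin{equation}\label{CMlimit}
N^{-1}\varrho_2(z,w)\,\E_{z,w}\cO_{12}=-\Big(1-\frac{|z|^2}N\Big)J(|z-w|^2)+o(1),\qquad J(x)=\frac{1-(1+x)e^{-x}}{\pi^2x^2}.
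\end{equation}

\begin{lemma}\label{L1}
There is an absolute constant $C$ such that, for $z\ne w$,
\[
\text{(a)}\ \ \E_z\cO_{11}^{3/2}\le CN^{3/2},\qquad
\text{(b)}\ \ \varrho_2(z,w)\,\E_{z,w}|\cO_{12}|\le\frac{CN}{1+|z-w|^2},\qquad
\text{(c)}\ \ \E\prod_j|1+\phi(\lambda_j)|\le\frac{CN}{|z-w|^2},
\]
where in (c) we assume $|z-w|\le2\sqrt N$.
\end{lemma}

\begin{proof}
(a) Since $(1+x)^{3/2}\le1+\frac32x+x^{3/2}$, we may use \eqref{laws} and apply \eqref{det} with $\psi(\lambda)=\frac32|\lambda-z|^{-2}+C|\lambda-z|^{-3}$. Integrate $\psi$ against the conditional density. The region $|\lambda-z|\le1$ contributes $O(1)$, because the density vanishes quadratically at $z$. The region $1\le|\lambda-z|\le\sqrt N$ contributes at most $\frac32\log N+O(1)$. The rest contributes $O(1)$, because the mass is at most $N$.

(b) Let $d=|z-w|$. Under $\E_{z,w}$ the same argument, with the factor $j=2$ kept apart, bounds the $L^{3/2}$ norms of $\cO_{11}$ and $\cO_{22}$ by $CN(1+d^{-2})$. By \eqref{laws}, the $L^6$ norms of $\langle r_1|r_2\rangle$ and $\langle l_1|l_2\rangle$ are at most $C\min\{1,d^{-1}\}$. Now $|\cO_{12}|=\cO_{11}^{1/2}\cO_{22}^{1/2}|\langle r_1|r_2\rangle||\langle l_1|l_2\rangle|$. H\"older's inequality with exponents $3,3,6,6$ gives $\E_{z,w}|\cO_{12}|\le CNd^{-2}$. Multiply by $\varrho_2\le\min\{1,d^2\}$.

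(c) Apply \eqref{det} with $\psi=|\phi|$. The disk $|\lambda-z|\le2d$ contributes $O(1)$ to $\int\psi\varrho_1$, by scaling. Outside it, $|\phi|\le|\lambda-z|^{-2}(1+2d/|\lambda-z|)$. So the annulus $2d\le|\lambda-z|\le4\sqrt N$ contributes at most $\log(N/d^2)+O(1)$, and the rest contributes $O(1)$.
\end{proof}

\section{The Perimeter Law}

We prove Theorem~\ref{T1}. Put $\Lambda=\ell\sqrt N$, so that $\Lambda\asymp\bar k^{1/2}\to\infty$ and $\Pi_D\asymp N\Lambda$. Write $h(H)=\sum_ih(\lambda_i)|R_i\rangle\langle L_i|$ and $\langle X,Y\rangle=\Tr XY^\dagger$.

Near $\partial D$ we use arclength $s$ and the signed outward distance $t$. Since $\partial\Omega$ is $C^2$, these coordinates identify a neighborhood $|t|\le c\Lambda$ with a flat cylinder, with bi-Lipschitz constants depending only on $\Omega$. For bounded $t$ they are asymptotically isometric on sets of bounded diameter. Let $D_t$ be the set of points at signed distance less than $t$, and let $P_t=P_{D_t}$. The integer $K\ge2$ is fixed as $N\to\infty$, and constants depend on it only where indicated.

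\emph{Step 1: the mean.} Write $P_t$ as the contour integral of the resolvent over $\partial D_t$. Constants integrate to zero, so \eqref{twores} and Lemma~\ref{L1}(c) give, for bounded $t\ne t'$,
\begin{equation}\label{cross}
|\E\langle P_t,P_{t'}\rangle|\le CN\oint_{\partial D_t}\oint_{\partial D_{t'}}\frac{|dz||dw|}{|z-w|^2}\le\frac{CN\Lambda}{|t-t'|}.
\end{equation}
For every $u>0$ we have the identity
\begin{equation}\label{identity}
\|P_t\|_2^2=-\langle P_t-P_{t-u},P_{t+u}-P_t\rangle+\langle P_t,P_{t+u}\rangle+\langle P_{t-u},P_t\rangle-\langle P_{t-u},P_{t+u}\rangle.
\end{equation}
The first inner product is the sum of $\cO_{ij}$ over two adjacent layers of width $u$. Taking $u=1$ and using Lemma~\ref{L1}(b) and \eqref{cross}, we get
\begin{equation}\label{apriori}
\E\|P_t\|_2^2\le CN\Lambda\qquad(|t|\le K).
\end{equation}
Now take $t=0$ and $u=K$. Lemma~\ref{L1}(b) justifies dominated convergence in \eqref{CMlimit}, so
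\[
\E\|P_0\|_2^2=N\oint_{\partial D}\Big(1-\frac{|z|^2}N\Big)|dz|\int_0^K\!\!\int_0^K\!\!\int_{\mathbb R}J\big(s^2+(t+t')^2\big)\,ds\,dt\,dt'+o(N\Lambda)+O(N\Lambda/K).
\]
As $K\to\infty$, the triple integral tends to
\[
\int_{y>0}yJ(s^2+y^2)\,ds\,dy=\frac2{\pi^2}\int_0^\infty\frac{1-(1+r^2)e^{-r^2}}{r^2}\,dr=\frac4{\pi^2}\int_0^\infty r^2e^{-r^2}dr=\pi^{-3/2}.
\]
Thus $\E\|P_D\|_2^2=(1+o(1))\Pi_D$.

\emph{Step 2: reduction to boxes on the boundary.} Let $\bar P=K^{-1}\sum_{t=1}^KP_t$. By \eqref{cross} and \eqref{apriori},
\begin{equation}\label{split}
P_D=\bar P+h(H),\qquad \E\|\bar P\|_2^2\le CN\Lambda\,\frac{\log K}K,
\end{equation}
where $|h|\le1$ and $h$ is supported in the layer $D_K\setminus D$. Fix $M\ge2$ and cut the layer along normals into boxes $I_\alpha$ of arclength between $M$ and $2M$. Let $n_\alpha$ be the number of eigenvalues in $I_\alpha$, let $h_\alpha=h1_{I_\alpha}$, and let $Y_\alpha=N^{-1}\|h_\alpha(H)\|_2^2$. Summing Lemma~\ref{L1}(b) over pairs of points in different boxes gives
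\[
\E\Big|\,\|h(H)\|_2^2-N\sum_\alpha Y_\alpha\Big|\le C_KN\Lambda\,\frac{\log M}M.
\]
By \eqref{apriori}, \eqref{split} and Cauchy--Schwarz, $\E\big|\|P_D\|_2^2-\|h(H)\|_2^2\big|\le CN\Lambda\sqrt{\log K/K}$. We let $N$, then $M$, then $K$ tend to infinity. The first claim of the theorem then follows once we show, for fixed $K$ and $M$, that
\begin{equation}\label{LLN}
\Lambda^{-1}\,\E\Big|\sum_\alpha(Y_\alpha-\E Y_\alpha)\Big|\to0.
\end{equation}
In Steps 3 and 4, constants may depend on $K$ and $M$.

\emph{Step 3: each box depends only on its neighborhood.} This step adapts the separation of scales used for $\cO_{11}$ in \cite{CM,BD}. Pick $z_\alpha\in I_\alpha$, and let $\cB_\alpha\supset I_\alpha$ be the disk of large radius $r$ about $z_\alpha$. Let $H_\alpha$ be the restriction of $H$ to the span of the right eigenvectors with eigenvalues in $\cB_\alpha$. Set
\[
\tilde Y_\alpha=c_\alpha\|h_\alpha(H_\alpha)\|_2^2,\qquad c_\alpha=N^{-1}\exp\E\sum_{\lambda_i\notin\cB_\alpha}|\lambda_i-z_\alpha|^{-2}.
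\]
We claim that $Y_\alpha=e^{\theta_\alpha}\tilde Y_\alpha$, where $\theta_\alpha\to0$ in probability as $r\to\infty$, uniformly in $N$ and $\alpha$.

Subtract $z_\alpha$ from $H$ and from the boxes, so that $z_\alpha=0$. In (F2), list first the eigenvalues in $I_\alpha$, then the others in $\cB_\alpha$, ending at index $j_0$, and then the rest. Let $T_j$ be the leading $j\times j$ block, and let $T_*=T_{n_\alpha}$. For $j\ge n_\alpha$ only the first $n_\alpha$ rows of $h_\alpha(T_j)$ can be nonzero. They form a matrix $F_j$ with $F_jT_j=T_*F_j$. If $\xi$ is the part of column $j+1$ above the diagonal, this relation gives
\[
F_{j+1}=\big(F_j,\ (T_*-\lambda_{j+1})^{-1}F_j\xi\big).
\]
If $F_{n_\alpha}=0$, then $Y_\alpha=\tilde Y_\alpha=0$ and we set $\theta_\alpha=0$. Otherwise let $\chi_{j+1}=|F_j\xi|^2/\|F_j\|_2^2$. Given the spectrum and the earlier columns, it has mean one and second moment at most two.

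Since $\E\|T_*\|_2^2\le C$, we have $\|T_*\|\le\sqrt r$ with probability at least $1-C/r$. On this event,
\[
\log\frac{\|F_N\|_2^2}{\|F_{j_0}\|_2^2}=\sum_{j>j_0}\frac1{|\lambda_j|^2}+\sum_{j>j_0}\frac{\chi_j-1}{|\lambda_j|^2}+O\Big(\sum_{j>j_0}\frac{\sqrt r\,\chi_j}{|\lambda_j|^3}+\frac{\chi_j^2}{|\lambda_j|^4}\Big).
\]
The first sum has mean $\log(Nc_\alpha)$ and, by \eqref{det}, variance at most $r^{-2}$. The second is a martingale with second moment at most $r^{-2}$. The error has mean $O(r^{-1/2})$. This proves the claim.

The transpose of $H$ is a Ginibre matrix with the same spectrum and the same $Y_\alpha$. So the claim also holds for the variable $\tilde Y'_\alpha$ built in the same way from the transpose.

\emph{Step 4: distant boxes decouple.} Fix $b>0$ and let $\Phi(y)=\min\{y,b\}$. Then $|\Phi(e^\theta y)-\Phi(y)|\le b\min\{1,|\theta|\}$. By Step 3, $\operatorname{Cov}(\Phi(Y_\alpha),\Phi(Y_\beta))$ differs from $\operatorname{Cov}(\Phi(\tilde Y_\alpha),\Phi(\tilde Y'_\beta))$ by an amount that tends to zero uniformly as $r\to\infty$.

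Suppose that $\cB_\alpha$ and $\cB_\beta$ are disjoint. In (F2), list the eigenvalues in $\cB_\alpha$ first and those in $\cB_\beta$ \emph{last}. Then $\tilde Y_\alpha$ is a function of the top left block of $T$, and $\tilde Y'_\beta$ is a function of the bottom right block. Given the spectrum these blocks are independent, and the law of each depends only on its own diagonal. The second covariance is therefore that of a bounded function of the eigenvalues in $\cB_\alpha$ with a bounded function of those in $\cB_\beta$.

Fix $r$, and let $N$ and $|z_\alpha-z_\beta|$ tend to infinity. By (F1), $\mathcal K\to0$ uniformly on $\cB_\alpha\times\cB_\beta$. Let $\tilde\varrho_p$ be the correlation functions of the union of independent copies of the process in the two disks. Then $\varrho_p-\tilde\varrho_p\to0$ uniformly on $(\cB_\alpha\cup\cB_\beta)^p$, and both functions are at most $\pi^{-p}$. By inclusion--exclusion, the total variation distance between the two processes is at most $\sum_p(2^p/p!)\|\varrho_p-\tilde\varrho_p\|_{L^1}$, which tends to zero. Letting $r\to\infty$ afterwards shows that $\operatorname{Cov}(\Phi(Y_\alpha),\Phi(Y_\beta))\to0$.

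There are $O(\Lambda)$ boxes, and each has boundedly many others within any fixed distance. Hence $\Lambda^{-1}\sum_\alpha\Phi(Y_\alpha)$ has vanishing variance. To remove the truncation, note that
\[
Y_\alpha\le n_\alpha\sum_{\lambda_i\in I_\alpha}\frac{\cO_{ii}}N\le n_\alpha^{4/3}\Big(\sum_{\lambda_i\in I_\alpha}(\cO_{ii}/N)^{3/2}\Big)^{2/3}.
\]
Lemma~\ref{L1}(a) and H\"older's inequality give $\E Y_\alpha^{4/3}\le C$, so $\E|Y_\alpha-\Phi(Y_\alpha)|\le Cb^{-1/3}$. This proves \eqref{LLN}.

\emph{Step 5: the largest singular values.} Write $h(H)=\mathsf R\mathsf D\mathsf L^\dagger$. The columns of $\mathsf R$ and $\mathsf L$ are the $r_i$ and $l_i$ with $\lambda_i$ in the layer, and $\mathsf D$ is diagonal with $|\mathsf D_{ii}|\le\cO_{ii}^{1/2}$. Lemma~\ref{L1}(a) gives $\E\|\mathsf D\|_3^3\le C_KN^{3/2}\Lambda$.

Take $M=2$, and let $g_{\alpha\beta}$ be the sum of $|\langle r_i|r_j\rangle|$ over $\lambda_i\in I_\alpha$ and $\lambda_j\in I_\beta$. By \eqref{laws} and the moment bounds on $n_\alpha$, its $L^8$ norm is at most $C_K/(1+|\alpha-\beta|)$, where $|\alpha-\beta|$ is the cyclic distance. The sequence $(1+|\alpha|)^{-1}$ is bounded in $\ell^{8/7}$. H\"older's inequality and Young's inequality for an eightfold convolution therefore give
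\[
\E\|\mathsf R\|_{16}^{16}=\E\Tr(\mathsf R^\dagger\mathsf R)^8\le\E\Tr g^8\le C_K\Lambda.
\]
The same holds for $\mathsf L$. Since $\frac1{16}+\frac13+\frac1{16}=\frac{11}{24}$, we obtain $\|h(H)\|_{24/11}=O_P(N^{1/2}\Lambda^{11/24})$. Hence
\[
\sum_{j\le p}\sigma_j(P_D)^2\le2\|\bar P\|_2^2+2p^{1/12}\|h(H)\|_{24/11}^2=2\|\bar P\|_2^2+O_P\big(N\Lambda\,(p/\Lambda)^{1/12}\big).
\]
Let $N\to\infty$ with $p\ll\Lambda$, and then let $K\to\infty$ in \eqref{split}. This completes the proof of Theorem~\ref{T1}. \qed

\begin{proof}[Proof of Corollary~\ref{C}]
Write the projector as $P=\mathsf R\mathsf D\mathsf L^\dagger$, now with the $k$ chosen eigenvectors and $|\mathsf D_{ii}|^2=\cO_{ii}$. By \eqref{laws} and (F1), $\E\|\mathsf R^\dagger\mathsf R-1\|_2^2\le Ck^2N^{-1}\log N\to0$, and likewise for $\mathsf L$. So the nonzero squared singular values of $P$ are the chosen $\cO_{ii}$, up to a uniform factor $1+o_P(1)$.

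By Lemma~\ref{L1}(a), their sum is $O_P(Nk)$ and their maximum is $O_P(Nk^{2/3})$. By \cite[Theorem 1.1]{BD}, $\cO_{11}/N$ converges in law to $(1-|z|^2)/\gamma_2$, with $z$ uniform on the unit disk and $\gamma_2$ an independent Gamma variable of shape two. This limit is almost surely positive. By Markov's inequality, the sum is at least $\epsilon Nk/2$ with probability at least $1-2\,\mathbb P(\cO_{11}<\epsilon N)$. Hence $\log R(P)=-\frac12\log k+O_P(1)$, and Theorem~\ref{T4}(b) applies conditionally with $p=1$.
\end{proof}

\section{The Reduced Density Matrix}

We prove Theorem~\ref{T4}. Write $m=N_A$ and $n=N_B$. The hypotheses force $k\to\infty$ and $p<k$. Hence $m\ll nk$, and $n^2\gg N/k\to\infty$.

If $mR\to0$, part (b) is immediate. With $x_j$ the eigenvalues of $\rho_A$, we have $S=\log m-m^{-1}\sum_jf(mx_j)$ and $|f(1+w)|\le C(|w|+|w|^2)$. Schur's inequality and \eqref{second} give $\E\,m^{-1}\sum_j|mx_j-1|^2\le(mR)^2\to0$, so $S=\log m+o_P(1)$. Passing to subsequences, we may therefore assume in (b) that $a=1/(mR)$ is bounded. Since $R\to0$ in (b), we then have $m\to\infty$ in both parts. Set
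\[
\delta=\sqrt{k/N}+1/m+1/n\to0,\qquad \Delta=m\delta+\log m.
\]
Since $m/n\le k$, the hypothesis of (b) gives $R\Delta\to0$.

\emph{Step 1: normal form.} A singular value decomposition of the off-diagonal block of $P$ gives $UPU^\dagger=VV^\dagger+VZW^\dagger$. Here $Z=\operatorname{diag}\big((\sigma_j^2-1)^{1/2}\big)_{j\le k}$, and $(V,W)$ is a Haar distributed $N\times2k$ isometry. Since $\|Z\|_2^2=\|P\|_2^2-k$, we may redefine $R=\|Z\|_2/(k\sqrt N)$, which changes it by a factor $1+o(1)$. Then
\[
X:=\frac{\rho_A-1/m}R=Q+\Xi(W),\qquad Q=a\Big(\frac mk\Tr_BVV^\dagger-1\Big),\qquad \Xi(Y)=\frac{\Tr_B(VZY^\dagger)}{kR}.
\]
Let $\Sigma=m\Tr_B(VZ^2V^\dagger)/\|Z\|_2^2$, so that $\Tr\Sigma=m$. For $x\in\mathbb C^m$, let $\hat x$ be the $N\times n$ matrix $x\otimes1_B$. The next lemma uses the net argument for random subspaces from \cite{HLW}.

\begin{lemma}\label{L2}
There are deterministic $\epsilon\to0$ and $e\ll\min\{1,a\}$ such that, with probability tending to one,
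\[
\|Q\|\le e,\qquad\Sigma\ge1-\epsilon,\qquad\sup_{|y|=1}\|V^\dagger\hat y\|^2\le C\delta.
\]
\end{lemma}

\begin{proof}
Let $M\ge0$ be a $k\times k$ matrix and let $|x|=1$. The function $V\mapsto\|\hat x^\dagger VM^{1/2}\|_2$ is $\|M\|^{1/2}$-Lipschitz and has mean square $\Tr M/m$. By concentration on the unitary group \cite{Meckes}, it deviates from its root mean square by more than $t$ with probability at most $C\exp(-cNt^2/\|M\|)$. Take $t=C\sqrt{m\|M\|/N}$ and a union bound over a $\frac14$-net of at most $9^{2m}$ vectors $x$. With probability tending to one,
\[
\Big\|\frac{m\Tr_B(VMV^\dagger)}{\Tr M}-1\Big\|\le C\sqrt\beta,\qquad\text{provided that }\ \beta:=\frac{m\|M\|}{n\Tr M}\le1.
\]
The choice $M=1$ gives the first bound with $e=Ca\sqrt{m/(nk)}=C\sqrt k/\|Z\|_2$. For the second, let $M$ be $Z^2$ with its $p$ largest entries replaced by zero. Then $M\le Z^2$, $\Tr M=(1-o(1))\|Z\|_2^2$, and $\beta\le2m/(np)\to0$.

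For the third, fixed unit vectors $u\in\mathbb C^k$, $y\in\mathbb C^m$, $y'\in\mathbb C^n$ satisfy $\mathbb P(|\langle Vu|y\otimes y'\rangle|^2>t)\le\exp(-(N-1)t)$. A union bound over $\frac16$-nets of the three spheres gives the bound $C(k+m+n)/N\le C\delta$.
\end{proof}

From now on we fix such a $V$. Let $\Gamma_0$ be an $N\times k$ matrix of independent complex Gaussians of variance $1/N$, and let $\Gamma=(1-VV^\dagger)\Gamma_0$. We realize $W$ through the polar decomposition $\Gamma=W\Theta$, in which $\Theta=(\Gamma^\dagger\Gamma)^{1/2}$ is independent of $W$. By the standard bound on Gaussian singular values \cite{Ver}, the event $\mathcal E=\{\|\Theta-1\|\le\delta'\}$ has probability tending to one, where $\delta'=C\delta$.

For unit vectors $x,y$ we have $\langle x|\Xi(Y)|y\rangle=(kR)^{-1}\Tr(Y^\dagger\hat y\hat x^\dagger VZ)$. Using the last bound of Lemma~\ref{L2}, we find
\begin{equation}\label{cov}
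\E|\langle x|\Xi(\Gamma_0)|y\rangle|^2=\frac{\langle x|\Sigma|x\rangle}m,\qquad
\E|\langle x|\Xi(\Gamma)|y\rangle|^2\ge(1-C\delta)\frac{\langle x|\Sigma|x\rangle}m.
\end{equation}
By polarization, the first identity says that $\Xi(\Gamma_0)=\Sigma^{1/2}G$, where $G$ is an $m\times m$ Ginibre matrix with variance $1/m$.

\emph{Step 2: the Gaussian determinant.} For $w\in\mathbb C$, put $Q_w=Q-w$ and
\[
F_w(Y)=\log|\det(Q_w+\Xi(Y))|^2,\qquad \cU(w)=\sup_{s>0}\big[\log\det(Q_wQ_w^\dagger+s\Sigma)-ms\big].
\]
Both $F_w$ and $\exp F_w$ are plurisubharmonic in $Y$. Any plurisubharmonic $F$ satisfies
\begin{equation}\label{noise}
\E F(\theta\Gamma)\le\E F(\theta\Gamma_0)\qquad(\theta>0),
\end{equation}
because $\Gamma_0-\Gamma$ is independent of $\Gamma$ and its law is invariant under multiplication by a phase.

\begin{lemma}\label{L3}
If $\theta=1+O(\delta)$, then $\E\exp F_w(\theta\Gamma)\le\exp(\cU(w)+C\Delta)$ and $\E F_w(\theta\Gamma)\ge\cU(w)-C\Delta$, uniformly in $w$.
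\end{lemma}

\begin{proof}
For the upper bound we use \eqref{noise} and the known formula (see, e.g., \cite{FK})
\begin{equation}\label{detmoment}
\E|\det(Q_w+\theta\Sigma^{1/2}G)|^2=\int_0^\infty\det(Q_wQ_w^\dagger+\theta^2s\Sigma)\,m\exp(-ms)\,ds.
\end{equation}
To check it, factor out $\Sigma^{1/2}$, make $\Sigma^{-1/2}Q_w$ diagonal by a singular value decomposition, and expand in principal minors of $G$. These are orthogonal, and a minor of size $j$ has second moment $j!/m^j$.

Let $\tau=\max\{1,\theta^2\}/(1-1/m)$. The determinant in \eqref{detmoment} is at most
\[
\tau^m\det\big(Q_wQ_w^\dagger+(1-1/m)s\Sigma\big)\le\tau^m\exp\big(\cU(w)+(m-1)s\big).
\]
So the integral is at most $m\tau^m\exp\cU(w)$, which is the upper bound.

For the lower bound we use the Hamilton--Jacobi structure of the regularized determinant \cite{Burda,Hall}, which gives an exact inequality at finite $m$. Write $\Sigma^{-1/2}\Xi(\theta\Gamma)=\sum_\alpha\xi_\alpha M_\alpha$, with fixed matrices $M_\alpha$ and independent standard complex Gaussians $\xi_\alpha$. By \eqref{cov}, $\sum_\alpha|\langle x|M_\alpha|y\rangle|^2\ge v/m$ for all unit $x,y$, where $v=1-C\delta$. Let
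\[
X_t=\Sigma^{-1/2}Q_w+\sqrt t\sum_\alpha\xi_\alpha M_\alpha,\qquad \varphi(t,\eta)=\E\log\det(X_tX_t^\dagger+\eta^2),
\]
and set $\cG=(X_tX_t^\dagger+\eta^2)^{-1}$ and $\tilde\cG=(X_t^\dagger X_t+\eta^2)^{-1}$. Gaussian integration by parts and the identity $1-X_t^\dagger\cG X_t=\eta^2\tilde\cG$ give
\[
\partial_t\varphi=\eta^2\sum_\alpha\E\Tr(\cG M_\alpha\tilde\cG M_\alpha^\dagger)\ge\frac vm\,\E(\eta\Tr\cG)^2\ge\frac v{4m}(\partial_\eta\varphi)^2.
\]
The first inequality follows by expanding $\cG$ and $\tilde\cG$ in their eigenvectors and using $\Tr\cG=\Tr\tilde\cG$. The second uses $\partial_\eta\varphi=2\E\,\eta\Tr\cG$.

Along the line $\eta_t=(1-t)\sqrt{vs}+\eta_1$ with $\eta_1>0$, completing the square gives $\frac d{dt}\varphi(t,\eta_t)\ge-ms$. Integrate over $0\le t\le1$, let $\eta_1\downarrow0$ by monotone convergence, and add $\log\det\Sigma$. The result is
\[
\E F_w(\theta\Gamma)\ge\log\det(Q_wQ_w^\dagger+vs\Sigma)-ms\ge\log\det(Q_wQ_w^\dagger+s\Sigma)-ms+m\log v.
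\]
Now take the supremum over $s$.
\end{proof}

\emph{Step 3: from Gaussian to Haar.}

\begin{lemma}\label{L4}
For every plurisubharmonic function $F$ of an $N\times k$ matrix,
\[
\E\big[F\big(\Gamma/(1+\delta')\big)\,\big|\,\mathcal E\big]\le\E F(W)\le\E\big[F\big(\Gamma/(1-\delta')\big)\,\big|\,\mathcal E\big].
\]
\end{lemma}

\begin{proof}
Let $M_1,M_2$ be fixed $k\times k$ matrices with $\|M_1\|\le1$. Write $M_1=U_1\operatorname{diag}(c)U_2$, with $U_1,U_2$ unitary and $0\le c_j\le1$. By subharmonicity in each $c_j$, $F(WM_1M_2)$ is at most a Poisson average of $F(WU_1\operatorname{diag}(\zeta)U_2M_2)$ over the torus $|\zeta_j|=1$. The law of $W$ is invariant under right multiplication by unitaries, so $\E F(WM_1M_2)\le\E F(WM_2)$. Condition on $\Theta$, and apply this on $\mathcal E$ with $(M_1,M_2)=(\Theta/(1+\delta'),1)$ and with $(M_1,M_2)=((1-\delta')\Theta^{-1},\Theta/(1-\delta'))$.
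\end{proof}

If a real random variable $Y$ has $\E\exp Y\le\exp b$ and $\E Y\ge-b$ with $b\ge0$, then $\E|Y|\le3b+2$. This follows from $Y_+\le b+\exp(Y-b)$. Lemma~\ref{L3} therefore gives $\E|F_w(\theta\Gamma)-\cU(w)|\le C\Delta$.

Since $\mathbb P(\mathcal E)\ge\frac12$, the left inequality of Lemma~\ref{L4} now gives $\E F_w(W)\ge\cU(w)-C\Delta$. The right inequality, applied to $\exp F_w$, gives $\E\exp F_w(W)\le2\exp(\cU(w)+C\Delta)$. Using the same observation once more,
\begin{equation}\label{logdet}
\E\big|\log|\det(X-w)|^2-\cU(w)\big|\le C\Delta\qquad\text{for all }w\in\mathbb C.
\end{equation}

\emph{Step 4: the potential is almost radial.} Let $u_\Sigma(r)=\sup_{s>0}[m^{-1}\log\det(r^2+s\Sigma)-s]$. For $r_1\le r_2$, replacing $s$ by $s+2(r_2^2-r_1^2)$ and using $\Sigma\ge\frac12$ shows that $0\le u_\Sigma(r_2)-u_\Sigma(r_1)\le2(r_2^2-r_1^2)$. Also $(|w|-e)_+^2\le Q_wQ_w^\dagger\le(|w|+e)^2$. So for bounded $w$, \eqref{logdet} gives
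\begin{equation}\label{radial}
\E\big|m^{-1}\log|\det(X-w)|^2-u_\Sigma(|w|)\big|\le C(\Delta/m+e).
\end{equation}
For $\Sigma=1$ we have $u_1(r)=r^2-1$ when $r\le1$ and $u_1(r)=\log r^2$ when $r\ge1$. That is, $u_1(|w|)=\int\log|w-\zeta|^2d\nu(\zeta)$. Concavity of the logarithm and $\Tr\Sigma=m$ give $u_\Sigma\le u_1$. On the other hand, $u_\Sigma\ge u_1+\log(1-\epsilon)$ and $u_\Sigma(r)\ge\log r^2$. Thus
\begin{equation}\label{uu}
\sup_r|u_\Sigma(r)-u_1(r)|\le2\epsilon,\qquad u_\Sigma(r)=u_1(r)\ \text{ for }r\ge1.
\end{equation}

Let $\mu_j$ be the eigenvalues of $X$. For compactly supported $g\in W^{2,3/2}(\mathbb C)$, Green's formula reads
\begin{equation}\label{green}
\frac1m\sum_jg(\mu_j)-\int g\,d\nu=\frac1{4\pi}\int\nabla^2g(w)\Big[\frac1m\log|\det(X-w)|^2-u_1(|w|)\Big]d^2w.
\end{equation}
Together with \eqref{radial} and \eqref{uu}, this proves the circular law in part (a).

For the trace norm, write
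\[
X-G=Q+\Xi(W(1-\Theta))-\Xi(\Gamma_0-\Gamma)+(\Sigma^{1/2}-1)G.
\]
We estimate $m^{-1}\|\cdot\|_2^2$ for each term. The first gives at most $e^2$. The second has mean at most $C\delta^2$ given $\Theta$ on $\mathcal E$, since $\E|\Tr W^\dagger M|^2\le\|M\|_2^2/(N-k)$ for any fixed $M$. The third has mean at most $C\delta$, by \eqref{cov}. The fourth has mean $2-2m^{-1}\Tr\Sigma^{1/2}\le2\epsilon$. Hence $m^{-1}\|X-G\|_1=o_P(1)$. The quarter-circle law gives $m^{-1}\|G\|_1\to8/(3\pi)$, which completes part (a).

\emph{Step 5: no distant eigenvalues.} We bound the spectral radius of $X$ through its characteristic polynomial, in the spirit of \cite{BCG}. For $r\ge4$, let $\Psi_r(Y)$ be the average of $F_w(Y)-m\log r^2$ over $|w|=r$. It is plurisubharmonic. By Jensen's formula it equals $\sum\log_+|\mu/r|^2\ge0$, where the sum runs over the eigenvalues $\mu$ of $Q+\Xi(Y)$.

Let $\theta=1/(1-\delta')$. For large $N$ we have $\theta^2\le2$ and $\|Q\|\le1$. On $|w|=r$, the determinant in \eqref{detmoment} is then at most $|\det Q_w|^2\exp(2ms/(r-1)^2)$. Jensen's inequality gives $\E F_w(\theta\Gamma_0)\le\log|\det Q_w|^2+Cr^{-2}$, and $\log|\det Q_w|^2$ has circle average $m\log r^2$. By Lemma~\ref{L4} and \eqref{noise},
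\[
\E\Psi_r(W)\le2\,\E\Psi_r(\theta\Gamma_0)\le Cr^{-2}.
\]
Hence $\max_j|\mu_j|\le2r$ with probability at least $1-Cr^{-2}$.

\emph{Step 6: the entropy.} Recall that in part (b) $a$ is bounded. Fix $r$, and let $\chi$ be a smooth compactly supported function equal to one on $|w|\le2r$. Apply \eqref{green} to $g(w)=\chi(w)f(a+w)$. We have $\|\nabla^2g\|_{L^1}\le C_r$, and $\nabla^2g=2/(a+\bar w)$ on the unit disk.

Split the bracket in \eqref{green} by adding and subtracting $u_\Sigma(|w|)$. By \eqref{radial}, the random part contributes $O_P(\Delta/m+e)$. This is $o_P(a)$, because $\Delta/(ma)=R\Delta\to0$ and $e\ll a$. The remaining part $u_\Sigma-u_1$ is radial and supported in the unit disk. The average of $2/(a+\bar w)$ over a circle about the origin is $2/a$ if the radius is less than $a$, and zero if it is greater. By \eqref{uu}, this part contributes at most $\epsilon a$ in modulus.

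On the event of Step 5 the cutoff has no effect. Letting $N\to\infty$ and then $r\to\infty$, we conclude that
\[
\frac1{am}\sum_jf(a+\mu_j)=\frac1a\int f(a+w)\,d\nu(w)+o_P(1).
\]
Substituting this and \eqref{diskint} into \eqref{Sf} gives \eqref{page} with $R$ in place of $R_D$. This proves Theorem~\ref{T4}, and with it Theorems~\ref{T2} and \ref{T3}. \qed

\end{document}
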